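# Sharp Limits on the Efficiency of Model-Robust G-Computation with Identically Distributed External Controls

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hybrid control study adds external controls to a randomized trial in order to estimate the treatment effect more precisely. Zhang, Han and Zhang (2026) showed that g-computation with variable selection (GC-VS) remains consistent under misspecified outcome regression models. They left open whether it also remains more efficient than trial-only g-computation when some source interactions are null. We show that it need not, even if internal and external controls are identically distributed. For such controls, a binary outcome and logistic working models, we determine exactly how far the efficiency guarantee extends. Let $q$ be the experimental-to-control allocation ratio, and let $c$ be the ratio of the slopes of the effect scale at the experimental and control means. A gain is guaranteed if and only if $c\le\min(1,q)$. Under 1:1 allocation the risk difference therefore always gains, whereas the asymptotic variance of the log risk ratio or log odds ratio can be multiplied by up to $1+2t/3$, where $t$ is the external share of the controls. This factor is sharp, and we find it for every $q\ge1$. When $c>1$, there is a distribution at which trial-only g-computation attains the efficiency bound of the model in which all interactions are known to be null, so no regular estimator in that model can guarantee a gain. With Poisson working models, or with an arbitrarily small covariate shift, the worst-case loss of GC-VS is unbounded.

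## 1 Introduction

When patients are hard to recruit, the control arm of a randomized controlled trial (RCT) may be supplemented with controls from another source. The resulting hybrid control design is usually discussed as a trade of possible bias for lower variance. Most methodological work has addressed the bias. The reduction in variance tends to be taken as given once the external controls are comparable with the internal ones.

Efficiency theory offers some support for this view, since external data with a shared conditional mean lower the semiparametric efficiency bound (Li et al., 2023; Xu, Shojaie and Witten, 2026). In practice, however, the analysis often rests on a parametric outcome regression (OR) model. G-computation (GC) based on a pooled fit of that model benefits from external controls when the model is correct (Zhang, Liu and Liu, 2025). The GC-VS method adds interactions with the data source and selects among them by the adaptive lasso (Zou, 2006). Zhang, Han and Zhang (2026), hereafter ZHZ, proved that GC-VS with a canonical link is consistent whether or not the model is correct. Their efficiency comparison with the trial-only method, GC-RCT, requires correct models. They expect the advantage to persist under misspecification whenever some interactions are null, and list this as an open question in their Sections 2.4 and 5.

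Several known phenomena call for caution. An estimator can deteriorate when given more data (Meng and Xie, 2014), the true value of a nuisance parameter (Pierce, 1982; Henmi and Eguchi, 2004), or external summary statistics (Hu et al., 2022). Within an RCT, linear adjustment with treatment interactions does no asymptotic harm (Lin, 2013), while nonlinear adjustment can (Cohen and Fogarty, 2024). The gain from adjustment also depends on the effect measure (Hammerschmied, Stock and Schnuerch, 2026). These results do not say when external controls harm a GC estimator, or by how much.

In this article we study the case most favorable to borrowing, in which internal and external controls have the same joint distribution of covariates and outcome. For a binary outcome and logistic working models, we obtain three results:

1. a necessary and sufficient condition for a guaranteed gain, which also covers fixed discounting (Proposition 2);
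2. the exact worst-case loss, for the risk difference under any allocation and for the log risk ratio and log odds ratio under allocation of 1:1 or higher (Proposition 3);
3. a lower bound showing exactly when no regular estimator based on null interactions can guarantee a gain (Proposition 4).

We also show that the loss has no finite bound with Poisson working models or under a slight covariate shift (Proposition 5). The question of ZHZ thus has a negative answer in general, and a positive one in a region that we identify.

Section 2 presents the results, Section 3 illustrates them numerically, and Section 4 discusses their scope. The proofs are in Appendix A.

## 2 Methodology

### 2.1 Basic Notations

We follow the notation of ZHZ. The data are $n$ independent copies of $O=(Z,X,A,Y)$, where $Z$ indicates RCT membership, $X$ is a covariate vector, $A$ indicates the experimental treatment, and $Y$ is the outcome. External subjects have $A=0$. Within the RCT, $A$ is independent of $X$ and the potential outcomes $Y(0),Y(1)$. Let $\tau=\mathrm P(Z=1)$ and $\pi=\mathrm P(A=1\mid Z=1)$, both in $(0,1)$, and put
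$$
q=\frac{\pi}{1-\pi},\qquad t=\frac{1-\tau}{1-\tau\pi}.
$$
Thus $q$ is the allocation ratio and $t$ is the proportion of controls who are external. The operators $\mathrm E$ and $\operatorname{var}$ refer to the RCT population, and $\mathrm E_O$ refers to the whole study.

The estimand is $\delta=g(\mu_1)-g(\mu_0)$, where $\mu_a=\mathrm E\,Y(a)$ and $g$ has a positive continuous derivative $\dot g$. The effect measure enters our results through
$$
c=\dot g(\mu_1)/\dot g(\mu_0).
$$
For the risk difference, log risk ratio and log odds ratio, $c$ equals $1$, $\mu_0/\mu_1$ and $\mu_0(1-\mu_0)/\{\mu_1(1-\mu_1)\}$, respectively.

We call the external controls *ideal* if the distribution of $(X,Y)$ given $Z=0$ equals that of $(X,Y(0))$ given $Z=1$.

### 2.2 The GC Methods

Let $W=(1,X')'$ and let $h$ be the inverse of a canonical link. The working OR models have means $h(W'\alpha)$ in the experimental arm and $h\{W'\beta+(1-Z)W'\gamma\}$ among controls. Write $(\alpha^*,\beta^*,\gamma^*)$ for the limits of the maximum likelihood estimators. With $h_1=h(W'\alpha^*)$ and $h_0=h(W'\beta^*)$, the first two limits are characterized by
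$$
\mathrm E[W\{Y(a)-h_a\}]=0,\qquad a=0,1.\tag{1}
$$
Ideal external controls give $\gamma^*=0$, so that all interactions are null.

Each GC method estimates $\mu_1$ and $\mu_0$ by averaging $h(W'\widehat\alpha)$ and $h(W'\widehat\beta)$ over the RCT subjects. The methods share the maximum likelihood estimator $\widehat\alpha$ and differ in $\widehat\beta$.

- GC-RCT fits $\beta$ to the internal controls.
- GC-VS fits $(\beta,\gamma)$ to all controls with penalty $\lambda_n\sum_j|\gamma_j/\widehat\gamma_j^{\rm ML}|$, where $\lambda_n\to\infty$ and $\lambda_n/\sqrt n\to0$.
- GC-$w$ sets $\gamma=0$ and gives each external control a fixed likelihood weight $w\in[0,1]$ (Zhang, Liu and Liu, 2025).

GC-0 is GC-RCT. When $\gamma^*=0$, GC-VS is asymptotically equivalent to GC-1 (ZHZ, Proposition 3). In that case, let $V_w$ be the variance of the limiting distribution of $\sqrt n(\widehat\delta-\delta)$ for GC-$w$, multiplied by $\tau/\dot g(\mu_0)^2$. The variance of GC-VS relative to GC-RCT is then
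$$
\rho=V_1/V_0 .
$$
We also write $\kappa=w/(1-t+wt)$, which increases from 0 to 1 with $w$.

### 2.3 Asymptotic Theory

Define
$$
e=Y(0)-h_0,\qquad B=ch_1-h_0,\qquad C=\mathrm E(Be),\qquad S=\mathrm E(e^2).
$$
All distributions below are understood to satisfy the regularity conditions in Appendix A.

**Proposition 1.** *If the external controls are ideal, then*
$$
V_w-V_0=\kappa t\{2C-(2-\kappa)(1+q)S\}.\tag{2}
$$

If the control OR model is correct, then $C=0$. The same is true for the identity link, by (1), because $B$ is then linear in $W$. In both cases ideal external controls cannot hurt. Otherwise, the residuals of the internal controls may partly offset the sampling error in the RCT average of $B$. External residuals cannot do this, because external subjects do not enter that average. Pooling reduces residual noise but also dilutes this correction.

For a binary outcome, the balance between the two effects can be determined exactly.

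**Proposition 2.** *Consider a binary outcome, logistic working models and ideal external controls. Fix $g,\pi,\tau$, means $\mu_0,\mu_1\in(0,1)$ and a weight $w\in(0,1]$.*

*(a) If*
$$
c\le1\quad\text{and}\quad 1+c\le(2-\kappa)(1+q),\tag{3}
$$
*then $V_w<V_0$ for every distribution with these means and any number of covariates.*

*(b) If (3) fails, then $V_w>V_0$ for some distribution with these means, two finitely supported covariates and a correct experimental OR model.*

*In particular, GC-VS is guaranteed to improve on GC-RCT if and only if $c\le\min(1,q)$.*

For the risk difference, the threshold is exactly 1:1 allocation. With $q\ge1$, the guarantee holds for the log risk ratio if and only if $\mu_1\ge\mu_0$. For the log odds ratio it holds if and only if $|\mu_1-1/2|\le|\mu_0-1/2|$. It therefore fails on both ratio scales when a treatment lowers a risk that is below one half, and no fixed positive weight restores it.

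The next result gives the largest possible loss.

**Proposition 3.** *Consider a binary outcome and logistic working models, and fix $\pi$ and $\tau$. Take suprema over all distributions with ideal external controls, with any means and any number of covariates.*

*(a) For the risk difference and any $q>0$,*
$$
\sup\rho=1+t\max(0,\,q^{-1}-1).
$$

*(b) For the log risk ratio or the log odds ratio and any $q\ge1$,*
$$
\sup\rho=1+\frac{2t}{q+\sqrt{q^2+4q-1}} .
$$

*Each supremum is approached with a single three-valued covariate and a correct experimental OR model.*

Under 1:1 allocation, part (b) gives $1+2t/3$, which tends to $5/3$ as the external sample grows. By (2), wherever GC-VS loses efficiency, adding more ideal external controls makes the loss larger.

### 2.4 Connections with Other Methods

The loss is not specific to the adaptive lasso. With ideal external controls and bounded covariates, the doubly robust weighted regression estimator of Zhang, Liu and Liu (2025) has the same influence function as GC-$w$ (see Appendix A). One may then ask whether some other estimator could always turn null interactions into a gain.

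For a finite set $\mathcal X$, let $\mathcal M(\mathcal X)$ be the model consisting of all distributions of $O$ with $X\in\mathcal X$, binary $Y$, randomization probability $\pi$, positive probability in every cell allowed by the design, and $\gamma^*=0$ in the logistic working model. This model gives the analyst all that successful variable selection would reveal. GC-VS and GC-$w$ are regular in it. General efficiency bounds under shared finite-dimensional functionals are due to Hu et al. (2022). We determine when the improvement in the bound can vanish although the external controls are ideal.

**Proposition 4.** *Consider a binary outcome and logistic working models. Fix $g$, $\pi$ and $\mu_0,\mu_1\in(0,1)$.*

*(a) Suppose $c>1$. There are a finite set $\mathcal X\subset\mathbb R^2$ and an RCT population with these means such that, with ideal external controls and any $\tau$, GC-RCT attains the efficiency bound for $\delta$ in $\mathcal M(\mathcal X)$. At this distribution, no regular estimator has a smaller asymptotic variance than GC-RCT. Every regular asymptotically linear estimator with a different influence function has a strictly larger one.*

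*(b) Suppose $c\le1$. Then there is no such distribution. GC-$w$ with $0<\kappa\le\min(1,2\pi)$ strictly improves on GC-RCT at every distribution with these means and ideal external controls.*

The two halves of the condition $c\le\min(1,q)$ thus differ in nature. The restriction $c\le q$ belongs to GC-VS and can be removed by discounting. The restriction $c\le1$ belongs to the estimation problem. Part (a) does not exclude gains from assumptions stronger than $\gamma^*=0$, such as equality of the true conditional means.

### 2.5 Additional Comparative Remarks

The finite bounds in Proposition 3 depend on both the binary outcome and the absence of covariate shift.

**Proposition 5.** *Fix $\pi$ and $\tau$. In each of the following settings, $\gamma^*=0$, $\mu_1=\mu_0$, and $\rho$ can be arbitrarily large.*

*(a) The external controls are ideal, $X$ is standard normal, the outcomes are conditionally Poisson, and the link is the log. The effect measure is the mean difference or log mean ratio. Both true mean functions lie within any prescribed relative error of a common log-linear function.*

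*(b) The outcome is binary, the link is the identity, log or logit, and $g$ is arbitrary. The control outcome has the same conditional distribution given $X$ in both sources. The ratio of the two covariate densities lies in $[1-\epsilon,1+\epsilon]$, for any prescribed $\epsilon\in(0,1)$.*

## 3 Numerical Illustration

The values in this section are computed from the asymptotic formulas. Table 1 evaluates Proposition 3(b), with $n_1$ and $n_0$ the RCT and external sample sizes. The corresponding values for the risk difference are all 1.

**Table 1.** Worst-case $\rho$ for the log risk ratio or log odds ratio with ideal external controls.

| Allocation | $n_0=n_1$ | $n_0=2n_1$ | $n_0/n_1\to\infty$ |
|---|---|---|---|
| 1:1 | 1.444 | 1.533 | 1.667 |
| 2:1 | 1.282 | 1.322 | 1.376 |
| 3:1 | 1.214 | 1.238 | 1.268 |

For a concrete example, let $X$ take the values $-1,0,1$ with probabilities $(27,54,7)/88$, and let $Y(0)=I(X\ne0)$. The logistic fit is $h_0=(3/4,1/4,1/28)$, as can be checked from (1). Let the experimental arm follow a logistic model with odds $(10^{-5},10^{-2},10)$. Then $\mu_0=0.386$, $\mu_1=0.078$ and $S=0.1315$. Table 2 shows that the same external controls reduce the variance of the risk difference by 31% and increase that of the log risk ratio by 12%.

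**Table 2.** The example with 1:1 allocation and $n_0=n_1$ ideal external controls.

| Effect measure | $c$ | $C$ | $V_0$ | $V_1$ | $\rho$ |
|---|---|---|---|---|---|
| Risk difference | 1 | 0.046 | 0.369 | 0.256 | 0.69 |
| Log odds ratio | 3.28 | 0.202 | 1.006 | 1.100 | 1.09 |
| Log risk ratio | 4.93 | 0.314 | 2.015 | 2.259 | 1.12 |

In the simulations of ZHZ, the two RCT arms have the same outcome distribution given $X$. There $B=0$, so the mechanism behind Table 2 cannot appear.

## 4 Discussion

The consistency of GC-VS survives model misspecification, but its efficiency advantage survives only in part. With ideal external controls, the advantage holds for linear working models, and for logistic working models exactly when $c\le\min(1,q)$. This does not conflict with the propositions of ZHZ, whose efficiency comparison assumes correct models.

Equation (2) is minimized over real $\kappa$ at $1-(1-\pi)C/S$. The best amount of borrowing thus depends on the experimental arm and on the effect measure. No comparison of the two control groups can reveal it. A loss can be avoided by combining the borrowing and trial-only estimators of $\delta$ according to their estimated covariance, as in Yang and Ding (2020) and Karlsson et al. (2024). Proposition 4 shows that such a combination of GC-VS and GC-RCT cannot promise a gain when $c>1$.

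Our results concern the worst case. The extremal binary examples have nearly deterministic outcomes, and we do not claim that large losses are typical. We have not determined the sharp constant for the ratio measures when $q<1$, or the worst case when only some interactions are null.

## Appendix A: Proofs

We assume that $\mathrm E(WW')$ is nonsingular, that $(\alpha^*,\beta^*,\gamma^*)$ exist, and that the usual M-estimation expansions hold (van der Vaart, 1998, Chapter 5; ZHZ, Appendix A). These expansions hold in all our examples, which have finite support or consist of Poisson outcomes with a normal covariate.

When $\gamma^*=0$, the equivalence of GC-VS and GC-1 can be seen directly. At the pooled fit, the score for $\gamma_j$ is $O_p(\sqrt n)$, while the penalty weight $\lambda_n/|\widehat\gamma_j^{\rm ML}|$ is of larger order. With probability tending to one, the pooled fit therefore satisfies the optimality conditions of the strictly concave penalized problem.

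We use the additional notation
$$
u=c\{Y(1)-h_1\},\qquad D=cY(1)-Y(0)=B+u-e,\qquad m_a=\mathrm E\{Y(a)\mid X\}.
$$
By (1), $\mathrm Eu=\mathrm Ee=0$.

### Proof of Proposition 1

Whenever $\gamma^*=0$, the delta method shows that the GC-$w$ estimator of $\mu_0$ has influence function
$$
\frac{Z(h_0-\mu_0)}{\tau}+\mathrm E\{\dot h(W'\beta^*)W'\}\,H_w^{-1}W(1-A)w^{1-Z}(Y-h_0),\tag{A.1}
$$
where $H_w=\mathrm E_O\{(1-A)w^{1-Z}\dot h(W'\beta^*)WW'\}$ and $0^0=1$.

For ideal external controls, $H_w=\{\tau(1-\pi)+w(1-\tau)\}H$ with $H=\mathrm E\{\dot h(W'\beta^*)WW'\}$. The row vector in (A.1) is the first row of $H$, so its product with $H^{-1}W$ is 1. The same argument applies to the experimental arm. Hence the influence function for $\delta$, divided by $\dot g(\mu_0)$, is
$$
\frac Z\tau\left\{B-\mathrm EB+\frac{Au}{\pi}-(1-\kappa t)\frac{(1-A)e}{1-\pi}\right\}-\kappa t\,\frac{(1-Z)(Y-h_0)}{1-\tau}.\tag{A.2}
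$$
We take its variance and use $1/(1-\pi)=1+q$ and $\tau(1-\pi)/(1-\tau)=(1-t)/t$. This gives
$$
V_w=V^*-2(1-\kappa t)C+(1-2\kappa t+\kappa^2t)(1+q)S,
$$
where $V^*=\operatorname{var}B+2\mathrm E(Bu)+\mathrm Eu^2/\pi$. Equation (2) follows. Substituting $B=D-u+e$, we also obtain
$$
V_0=\operatorname{var}D+\frac{\mathrm E(u+qe)^2}{q},\qquad V^*=\operatorname{var}(D+e)+\frac{\mathrm Eu^2}{q},\qquad \rho=1-t+t\,\frac{V^*}{V_0}.\tag{A.3}
$$

The weighted regression estimator mentioned in Section 2.4 replaces $w$ by $\exp(W'\widehat\eta)$. For ideal external controls, $\widehat\eta$ is root-$n$ consistent for $(\log w,0')'$. The derivative of the estimating equation in $\eta$ is proportional to $\mathrm E(eWW')$. As above, only its first row affects the estimator of $\mu_0$, and that row vanishes by (1). ∎

### Proof of Proposition 2

Let $\ell=\mathrm E|e|>0$. The residual $e$ has mean zero and is positive exactly when $Y(0)=1$. Hence $\mathrm E\{Y(0)e\}=\ell/2$ and $\mathrm E(h_0e)=\ell/2-S$, so that
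$$
2C=2c\,\mathrm E(h_1e)-\ell+2S.\tag{A.4}
$$

#### Part (a)

Since $0<h_1<1$, we have $2\mathrm E(h_1e)<\ell$. Since $|e|<1$, we have $S\le\ell$. For $c\le1$ it follows that $2C<(c-1)\ell+2S\le(1+c)S$. Now (2) and (3) give $V_w<V_0$.

#### Part (b)

The following construction is used again for Proposition 4. Given $L>1$ and a positive function $r$, let $T$ take the values $L$ and $-L^2$ with probabilities proportional to $L/r(L)$ and $1/r(-L^2)$. For every function $\phi$,
$$
\frac{\mathrm E\{r(T)\phi(T)\}}{\mathrm E\,r(T)}=\frac{L\phi(L)+\phi(-L^2)}{L+1},\qquad\text{and in particular}\quad \mathrm E\{r(T)T\}=0.\tag{A.5}
$$
Let $\xi$ be a fair random sign independent of $T$.

We prescribe $h_0=\operatorname{expit}(X_1)$ and $h_1=\operatorname{expit}(X_2)$, set $m_1=h_1$, and construct a distribution satisfying (1). Choose $j\in\{-1,1\}$ and put
$$
r(T)=\operatorname{expit}(-jT),\qquad X=(j\xi T,\ \xi T)',\qquad Y(0)=(1+\xi)/2 .
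$$
Then $e=\xi r(T)$, so $\mathrm E(We)=0$ by (A.5). Moreover $\ell=\mathrm E\,r(T)$, $S=\mathrm E\,r(T)^2$ and $2\mathrm E(h_1e)=\mathrm E\{r(T)\tanh(T/2)\}$. Hold $c$ at its prescribed value. By (A.4) and (A.5), as $L\to\infty$,
$$
\frac{2C-(2-\kappa)(1+q)S}{\ell}\longrightarrow
\begin{cases}c-1,&j=1,\\ 1+c-(2-\kappa)(1+q),&j=-1.\end{cases}
$$
If (3) fails, we can fix $j$ and $L$ so that the left side is positive.

It remains to obtain the prescribed means. Give the distribution just constructed a small weight $\eta$. Give weight $1-\eta$ to a distribution on the four points $(\pm M,\pm M)$ with $m_a=h_a$. For fixed small $\eta$ and all large $M$, the two signs can be chosen independently, with probabilities in $(0,1)$, so that the mixture has means $\mu_0$ and $\mu_1$.

The second component contributes zero to (1) and to $C$, and at most $\exp(-M)$ to $S$. It also makes $\mathrm E(WW')$ nonsingular, so $h_0$ and $h_1$ are the limiting fits. For large $M$, (2) is positive. ∎

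### Proof of Proposition 3

For $q\ge1$, define
$$
s=\frac{2}{q+\sqrt{q^2+4q-1}},\qquad R=1+s,\qquad b=qR-1,\qquad \sigma=s/q .
$$
Then $0<s\le2/3$ and $4qsR=4+s^2$. Consequently
$$
4sb=(2-s)^2,\qquad 4s(2+b)=(2+s)^2,\qquad \sigma(4+s^2)=4s^2R,\qquad b\sigma\ge s^2.\tag{A.6}
$$
The last relation holds because $b=qs+q-1\ge qs$. By (A.3), we must show that $\sup V^*/V_0$ equals $\max(1,1/q)$ in part (a) and $R$ in part (b).

#### Attainment in parts (a) and (b)

Fix $d>0$ and let $\epsilon\downarrow0$. Let $X$ take the values $-1,0,\epsilon$ with probabilities $d\epsilon$, $1-(1+d)\epsilon$ and $\epsilon$. Set
$$
Y(0)=I(X\neq0),\qquad m_1=h_1=\operatorname{expit}\{(X-\epsilon/2)/\epsilon^2\}.
$$
The control outcomes $1,0,1$ cannot be linearly separated, so $\beta^*$ exists.

Regard $e$ and $h_0$ as functions of $X$. The slope equation in (1) gives $e(-1)=\epsilon\,e(\epsilon)/d\to0$, and the intercept equation gives $h_0(0)=O(\epsilon)$. The fitted slope is therefore negative for small $\epsilon$, and $h_0(\epsilon)=O(\epsilon)$ as well. Also, $h_1$ differs from $I(X=\epsilon)$ by at most $\exp\{-1/(2\epsilon)\}$.

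It follows that $\mu_0=(1+d)\epsilon$ and $\mu_1/\epsilon\to1$. Hence $c$ tends to a limit $c_0$, which is $1$ for the risk difference and $1+d$ for both ratio measures. Further,
$$
\operatorname{var}(B)/\epsilon\to c_0^2+d,\qquad C/\epsilon\to c_0,\qquad S/\epsilon\to1,\qquad \mathrm Eu^2/\epsilon\to0,\qquad \mathrm E(Bu)=0 .
$$
Therefore
$$
\frac{V^*}{V_0}\longrightarrow\frac{c_0^2+d}{(c_0-1)^2+d+q}.
$$
For the risk difference this limit is $(1+d)/(d+q)$, whose supremum over $d$ is $\max(1,1/q)$. For the ratio measures it is $(d^2+3d+1)/(d^2+d+q)$. This equals $R$ when $sd^2-(2-s)d+b=0$, which by (A.6) holds at $d=(2-s)/(2s)$.

#### Upper bound in part (a)

For $q\ge1$ the bound follows from Proposition 2(a). For $q<1$, (A.3) gives
$$
\frac{V_0}{q}-V^*=\Big(\frac1q-1\Big)\Big\{\operatorname{var}D+\frac{\mathrm Eu^2}{q}+2\mathrm E(ue)\Big\}+2\mathrm E\{(u-D)e\}.
$$
Since $c=1$ and the outcomes are binary,
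$$
(u-D)e=\{Y(0)-h_1\}\{Y(0)-h_0\}\ge0,\qquad u(e+D)=\{Y(1)-h_1\}\{Y(1)-h_0\}\ge0 .
$$
The first inequality makes the last term nonnegative. The second shows that the expression in large braces is at least $\operatorname{var}(D-u)$. Thus $V^*\le V_0/q$.

#### Upper bound in part (b)

If $c\le1$, Proposition 2(a) applies. Suppose that $d=c-1>0$. We reduce the bound to a pointwise inequality, which we then verify for each value of $(Y(0),Y(1))$.

For the log risk ratio, $c\mu_1=\mu_0$. For the log odds ratio, replacing $Y$ by $1-Y$ changes neither $c$ nor $\rho$. We may therefore assume $\mu_1\le\mu_0$, and then $c\mu_1\le\mu_0$. In both cases $\Delta=\mu_0-c\mu_1$ lies in $[0,1]$. With $p=\mathrm E[Y(1)\{1-Y(0)\}]$, a direct calculation gives
$$
\operatorname{var}D=cd\mu_1+2cp+\Delta(1-\Delta)\ge cd\mu_1+2cp .
$$
By (A.3),
$$
RV_0-V^*=s\operatorname{var}D+\mathrm E(-2De+be^2+\sigma u^2+2Rue).
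$$
Because $\mathrm Eu=0$, it follows that $RV_0-V^*\ge\mathrm EF$ for any constant $\nu$, where
$$
F=scd\,Y(1)+2sc\,Y(1)\{1-Y(0)\}-2De+be^2+\sigma u^2+2Rue-\nu u .
$$

We take $\nu=\nu(c)$, where for $x>1$
$$
\nu(x)=\min_{0<y\le x}\Big\{\frac{sx(x-1)}{y}+\sigma y\Big\}
=\begin{cases}s(x-1)+\sigma x,& q(x-1)\ge x,\\ 2s\sqrt{x(x-1)/q},& q(x-1)<x.\end{cases}
$$
This function is increasing and satisfies $s(x-1)\le\nu(x)\le s(x-1)+\sigma x$. By its definition,
$$
scd+\sigma u^2-\nu u\ge0\qquad(0\le u\le c).\tag{A.7}
$$
It remains to show that $F\ge0$.

*Case 1: $Y(0)=0$, $Y(1)=0$.* Here $D=0$ and $u,e<0$, so every term of $F$ is nonnegative.

*Case 2: $Y(0)=0$, $Y(1)=1$.* Here $D=c$, $0<u<c$ and $-1<e<0$. By (A.7),
$$
F\ge2sc+2c|e|-2Rc|e|=2sc(1-|e|)\ge0 .
$$

*Case 3: $Y(0)=1$, $Y(1)=1$.* Here $D=d$, $0<u<c$ and $0<e<1$. With $z=d-Ru$,
$$
F=(scd+\sigma u^2-\nu u)+be^2-2ze .
$$
If $z\le0$, (A.7) suffices. If $z>0$, the first identity in (A.6) gives
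$$
be^2-2ze+sz(z+1)=(\sqrt s\,z-\sqrt b\,e)^2+sz(1-e)\ge0 .
$$
We have $cd-z(z+1)=Ru(c+z)$, $\nu\le sd+\sigma c$, and $c=1+z+Ru$. Therefore
$$
F\ge u\{sR(c+z)+\sigma u-\nu\}\ge su\Big\{\Big(R-\frac1q\Big)(1+su)+z\Big(2R-1-\frac1q\Big)\Big\}\ge0 .
$$

*Case 4: $Y(0)=1$, $Y(1)=0$.* Here $D=-1$, $0<e<1$, and $x=-u$ lies in $(0,c)$. We have
$$
F=(be^2-2sxe+\sigma x^2)+\nu x-2e(x-1).\tag{A.8}
$$
The quadratic form in parentheses is nonnegative because $b\sigma\ge s^2$. Thus $F\ge0$ if $x\le1$. If $x>1$, then $\nu\ge\nu(x)\ge s(x-1)$, so $F\ge0$ whenever $2e\le sx$.

Suppose now that $x>1$ and $2e>sx$. Put $\theta=\min\{1,\sqrt{q(x-1)/x}\}$, so that
$$
\nu(x)=s(x-1)+\sigma x\{1-(1-\theta)^2\}.
$$
We use two lower bounds for $F$. For the first, substitute $\nu\ge\nu(x)$ into (A.8) to get
$$
F\ge\{(2+b)e^2-(2+3s)xe+(s+2\sigma)x^2\}+(1-e)(2e-sx)-\sigma x^2(1-\theta)^2 .
$$
The middle term is nonnegative. By (A.6), the minimum of the first term over real $e$ is
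$$
x^2\Big\{s+2\sigma-\frac{s(2+3s)^2}{(2+s)^2}\Big\}=x^2\Big\{2\sigma-\frac{8s^2R}{(2+s)^2}\Big\}=\frac{8s\sigma x^2}{(2+s)^2}.
$$
Hence $F\ge0$ if $(1-\theta)^2\le8s/(2+s)^2$. This covers $\theta=1$. It also covers all $\theta\ge1/2$ when $s\ge1/5$.

For the second bound, let $\theta<1$. Then $x-1=\theta^2x/q$ and $\nu(x)=2\sigma\theta x$, so (A.8) gives
$$
F\ge be^2-2(s+\theta^2/q)xe+\sigma(1+2\theta)x^2 .
$$
This form is nonnegative if $(s+\theta^2/q)^2\le b\sigma(1+2\theta)$. Since $s\le\sqrt{b\sigma}$, it suffices that
$$
(1+\theta^2/k)^2\le1+2\theta,\qquad\text{where } k=q\sqrt{b\sigma}=\sqrt q\,(1-s/2).\tag{A.9}
$$
The left side is convex in $\theta$, and equality holds at $\theta=0$. We always have $k\ge2/3$, and $(11/8)^2<2$, so (A.9) holds on $[0,1/2]$. If $s<1/5$, then $q>1/(sR)>4$ and $k>9/5$. Since $(14/9)^2<3$, (A.9) then holds on $[0,1]$.

The two bounds cover all $(s,\theta)$. Hence $F\ge0$ in every case, and $V^*\le RV_0$. ∎

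### Proof of Proposition 4

#### Part (a)

*Step 1: conditions for GC-RCT to be efficient.* Consider a distribution in $\mathcal M(\mathcal X)$ with ideal external controls and nonsingular $\mathrm E(WW')$. Within the open simplex of cell probabilities, the model is defined by the smooth equations $\gamma^*=0$ and $\mathrm E_O\{Z(A-\pi)I(X=x)\}=0$ for $x\in\mathcal X$. The influence functions of these constraints are
$$
H^{-1}W(Y-h_0)\Big\{\frac{1-Z}{1-\tau}-\frac{Z(1-A)}{\tau(1-\pi)}\Big\}\qquad\text{and}\qquad Z(A-\pi)I(X=x).
$$
They are linearly independent, as one sees by first restricting a linear relation to $Z=0$. By the implicit function theorem, $\mathcal M(\mathcal X)$ is locally a regular parametric model. Its tangent space consists of the mean-zero functions orthogonal to these influence functions.

GC-RCT is a smooth function of the cell frequencies and is consistent throughout the model. It is therefore efficient if its influence function, given by (A.2) with $\kappa=0$, lies in the tangent space. Computing the two sets of covariances, we find that this holds exactly when
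$$
\Gamma:=\mathrm E[We\{B-(1+q)e\}]=0\qquad\text{and}\qquad\mathrm E(u+qe\mid X)=0.\tag{A.10}
$$

*Step 2: a convex class.* Prescribe $h_0=\operatorname{expit}(X_1)$ and $h_1=\operatorname{expit}(X_2)$, and hold $c>1$ at its given value. Let $\mathcal C$ be the class of finitely supported distributions of $(X,Y(0),Y(1))$ with $X\in\mathbb R^2$ such that
$$
0<m_0,m_1<1,\qquad \mathrm E(We)=0,\qquad \mathrm E(u+qe\mid X)=0 .
$$
This class is closed under mixtures. The set $\mathcal K\subset\mathbb R^5$ of the resulting vectors $(\Gamma,\mathrm Eh_0,\mathrm Eh_1)$ is therefore convex.

For each $x\in\mathbb R^2$, the class contains the distribution with $X=x$ and $m_a=h_a$. For this distribution,
$$
\Gamma=-(1+q)h_0(x)\{1-h_0(x)\}(1,x')'.\tag{A.11}
$$

The class also contains a distribution for which the first component of $\Gamma$, namely $C-(1+q)S$, is positive. To construct it, use (A.5) with
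$$
r(L)=(1-1/L)\operatorname{expit}(-L),\qquad r(-L^2)=\frac{c}{2q}\operatorname{expit}(-L^2),
$$
and set
$$
X_1=X_2=\xi T,\qquad m_0=h_0+\xi r(T),\qquad m_1=h_1-(q/c)\,\xi r(T).
$$
For large $L$, both $m_a$ lie in $(0,1)$, and the distribution belongs to $\mathcal C$ by (A.5).

Here $C=(c-1)\mathrm E\{r(T)\tanh(T/2)\}/2$, so $C/\mathrm E\,r(T)\to(c-1)/2$ as $L\to\infty$. Next, $\mathrm E(e^2\mid X)=m_0(1-m_0)+r(T)^2$. The ratio of this quantity to $r(T)$ is at most $1/(L-1)+r(L)$ when $T=L$, and at most $2+2q/c$ when $T=-L^2$. By (A.5), $S/\mathrm E\,r(T)\to0$. Thus $C-(1+q)S>0$ for large $L$.

*Step 3: the point $(0,\mu_0,\mu_1)$ is interior to $\mathcal K$.* Otherwise there is a nonzero $(a,b_0,b_1)\in\mathbb R^3\times\mathbb R^2$ such that
$$
a'\Gamma+b_0(\mathrm Eh_0-\mu_0)+b_1(\mathrm Eh_1-\mu_1)\ge0\qquad\text{throughout }\mathcal C .
$$
Take $x=(\pm M,\pm M)'$ in (A.11) and let $M\to\infty$. Then $\Gamma\to0$, and $(h_0,h_1)$ approaches any chosen corner of the unit square. Since $(\mu_0,\mu_1)$ is interior to the square, $b_0=b_1=0$.

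Now (A.11) gives $(1,x')a\le0$ for all $x$, so $a=(a_1,0,0)'$ with $a_1\le0$. The last distribution in Step 2 gives $a_1\ge0$. Hence $a=0$, a contradiction.

*Step 4: conclusion.* Some member of $\mathcal C$ thus has $\Gamma=0$ and $\mathrm Eh_a=\mu_a$. Because the point is interior to $\mathcal K$, this member can be chosen to include a small component with $m_a=h_a$ on three non-collinear covariate values. Then $\mathrm E(WW')$ is nonsingular.

We have $\mathrm E(Wu)=-q\,\mathrm E(We)=0$, so (1) holds. Hence $h_0,h_1$ are the limiting fits and the arm means are $\mu_0,\mu_1$. Let $\mathcal X$ be the support of $X$. Both conditions in (A.10) hold, and neither involves $\tau$, so GC-RCT is efficient for every $\tau$.

The claim about regular estimators follows from the convolution theorem (van der Vaart, 1998, Theorem 25.20). The influence function of a regular asymptotically linear estimator is the efficient one plus an orthogonal term, which gives the strict inequality.

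#### Part (b)

If $c\le1$ and $\kappa\le2\pi$, then $(2-\kappa)(1+q)\ge2\ge1+c$. Proposition 2(a) applies. ∎

### Proof of Proposition 5

#### Part (a)

Let $X\sim N(0,1)$, and define
$$
f_b(x)=\exp(bx-b^2/2),\qquad \phi(x)=xI(|x|\le1),\qquad v=\mathrm E\{X\phi(X)\}=\mathrm E\,\phi(X)^2 .
$$
Fix $b$, let $\epsilon$ be small, and put $K=\epsilon^{-3}$. Let the potential outcomes be conditionally Poisson with means
$$
m_1=K(f_b+\pi\epsilon\phi),\qquad m_0=K\{f_b-(1-\pi)\epsilon\phi\}.
$$
Because $\phi$ has bounded support, $m_a/(Kf_b)\to1$ uniformly as $\epsilon\to0$. Both arm means equal $K$, so $c=1$. Since $\mathrm Ef_b=1$ and $\mathrm E(Xf_b)=b$, equation (1) is solved by
$$
h_1=Kf_{b+\pi\epsilon v},\qquad h_0=Kf_{b-(1-\pi)\epsilon v}.
$$

Let $\zeta=v(X-b)f_b(X)$. The Poisson noise has second moment $K=o(K^2\epsilon^2)$. As $\epsilon\to0$, we therefore have the mean-square limits
$$
\frac{D}{K\epsilon}\to\phi,\qquad \frac{u}{K\epsilon}\to\pi(\phi-\zeta),\qquad \frac{e}{K\epsilon}\to-(1-\pi)(\phi-\zeta).
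$$
In particular $(u+qe)/(K\epsilon)\to0$. By (A.3),
$$
\frac{V^*}{V_0}\longrightarrow\frac{\pi v+(1-\pi)\mathrm E\zeta^2}{v}=\pi+(1-\pi)\,v\,(1+b^2)\exp(b^2).
$$
This limit is unbounded in $b$.

#### Part (b)

Let $L>1$ and $\mu=L^{-2}$. In the RCT, let $X$ equal each of $\pm1$ with probability $(1-\mu)/2$ and each of $\pm L$ with probability $\mu/2$. Let the external covariate distribution have density $1+\epsilon/x$ with respect to this one. In all three groups, set $Y=I(|X|=L)$.

By symmetry, $Y-\mu$ is orthogonal to $1$, $X$ and $1/X$ in the RCT. It is therefore orthogonal to $1$ and $X$ in the external population. All limiting fits equal the constant $\mu$, so $\gamma^*=0$, $c=1$ and $B=0$. The trial-only variance is
$$
V_0=\frac{\mu(1-\mu)}{\pi(1-\pi)} .
$$

Among the pooled controls, $X$ has mean $t\epsilon$ and second moment $2-\mu$. Thus (A.1) with $w=1$ equals $(1-A)f(X)(Y-\mu)/(1-\tau\pi)$, where
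$$
f(x)=\frac{2-\mu-t\epsilon x}{2-\mu-t^2\epsilon^2}.
$$
Keeping only the contribution of the internal controls with $|X|=L$, we obtain
$$
V_1\ge\frac{(1-t)^2}{1-\pi}\,\mu(1-\mu)^2\,\frac{f(L)^2+f(-L)^2}{2}\ge\frac{(1-t)^2(1-\mu)^2t^2\epsilon^2}{4(1-\pi)} .
$$
As $L\to\infty$, this stays bounded away from zero while $V_0\to0$. ∎
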